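\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\dl}{\delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{{\mathcal E}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\title{The Number of Shifts Needed for Regularizing Ill-conditioned
Linear Algebraic Systems with White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A linear algebraic system, whose matrix and solution have norm at most one,
is observed in Gaussian white noise of known level $\dl$. We ask how many
shifts $a$ in systems $(A^*A+aI)u=v$ are needed to come within a factor $K$
of the error of optimally tuned Tikhonov regularization, with high
probability and for every matrix. Let $L=\ln(1/\dl)$ and
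$\ln L\ll\ln K\ll L/\ln^2L$, and allow $K^{o(1)}$ solves and matrix-vector
products in total. If the singular values are given, the answer is
$(2/7+o(1))L/\ln K$. If all but $o(L/\ln K)$ shifts are fixed in advance, the
answer is $(1/3+o(1))L/\ln K$. The latter number is attained, without the
singular values, by a geometric sequence with ratio $q=K^{-6+o(1)}$ and a
short final search. The lower bounds cover randomized methods with adaptive
complex shifts and arbitrary right-hand sides. They also show that order
$L/\ln L$ shifts are necessary when $K$ and the number of operations are
bounded by powers of $L$.
\end{abstract}

\section{Introduction}
Let $A$ be a real $m\times m$ matrix and let $y$ be the minimal-norm solution
of a solvable system
\be\label{eq}
Au=f,\qquad \|A\|\le1,\quad \|y\|\le1 .
\ee
Neither $m$ nor the condition number of $A$ is restricted. In place of $f$
one knows $\dl$ and
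\be\label{noise}
f_\dl=f+\dl\xi,\qquad \xi\sim N(0,I_m).
\ee
Put $T=A^*A$, $Q=AA^*$, $T_a=T+aI$ and $L=\ln(1/\dl)$. Variational (Tikhonov)
regularization gives $u_a=T_a^{-1}A^*f_\dl$. With the best parameter, which
depends on the unknown $y$, its error is
\be\label{oracle}
\err(A,y)=\inf_{0<a\le1}\big(\EE\|u_a-y\|^2\big)^{1/2}.
\ee

A posteriori methods try many values of $a$, and with a direct solver each
value costs a factorization. Indratno and Ramm \cite{IR} derived from the
Dynamical Systems Method a scheme with the parameters $a_n=\alpha_0q^n$, and
used the same parameters in an iterated Tikhonov scheme. They proved
convergence for bounded noise and tested both schemes on rescaled Gaussian
noise. Their paper ends with the problem of choosing $q$ so that the error
and the number of iterations are both small. Behind it lies a more basic
question: is a walk along a geometric sequence necessary, or can bisection,
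Newton's method or some other search do much better? We study both questions
for the noise \eqref{noise}.

A \emph{method} receives $\dl$ and $f_\dl$. It may use random numbers and any
measurable computations in exact arithmetic, but it reaches $A$ only through
\emph{operations}. These are the products $v\mapsto Av$, $v\mapsto A^*v$ and
the \emph{solves} $v\mapsto T_a^{-1}v$. Here $v$ is any real vector, and the
\emph{shift} $a$ is any complex number for which $T_a$ is invertible. Both
may depend on everything computed before. Shifts are counted without
repetition. When we say so, the method also receives the singular values of
$A$. It has \emph{loss $K\ge1$ with failure probability $\ve$} if its output
$u$ satisfies
\be\label{loss}
\PP\big(\|u-y\|>K\,\err(A,y)\big)\le\ve
\ee
for all $m$ and all $A,y$ as in \eqref{eq}.

Our main result is the following. Let $\dl\to0$, $\ve=1/L$,
\be\label{regime}
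\frac{\ln K}{\ln L}\to\infty,\qquad \frac{\ln K\,\ln^2L}{L}\to0,
\ee
and consider methods with loss $K$ that make $K^{o(1)}$ operations.
\begin{itemize}
\item[a)] If the singular values are given, the least possible number of
shifts, and also of solves, is
\be\label{27}
\Big(\frac27+o(1)\Big)\frac{\ln(1/\dl)}{\ln K}.
\ee
\item[b)] If all but $o(L/\ln K)$ shifts are taken from a set fixed in
advance, independently of the matrix and the data, the least possible size of
this set is
\be\label{13}
\Big(\frac13+o(1)\Big)\frac{\ln(1/\dl)}{\ln K}.
\ee
It is attained, without the singular values, by the geometric sequence with
$q=K^{-6+o(1)}$.
\end{itemize}
Thus the exponent $6$ is optimal, and no search strategy saves asymptotically
more than one seventh of the factorizations made by the geometric scheme. If
$K$ and the number of operations are bounded by powers of $L$, and
$\ve\le1/4$, at least $cL/\ln L$ shifts are needed, where $c>0$ depends on
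these powers. A bisection over the powers of two in $[\dl^2,1]$ would take
only $O(\ln L)$ steps.

For bounded noise, iterated Tikhonov regularization with geometric parameters
was analyzed by Hanke and Groetsch \cite{HG}. Adaptive parameters and
rational Krylov methods are treated in \cite{BLS,Kin}. For random noise the
standard rule is Lepskii's balancing principle \cite{Lep,MP} on a geometric
grid. Rounding the best parameter to the nearest grid point costs at most a
factor $q^{-1/2}$. Our first scheme lowers this to $q^{-1/6}$, up to
logarithms. Bauer \cite{Bau} shortens the scan under an additional assumption
on $y$, and \cite{RDR} compares fixed grids for ridge regression. Blanchard,
Hoffmann and Rei{\ss} \cite{BHR} proved lower bounds for sequential stopping
rules for the truncated singular value decomposition. The idea of hiding a
signal in the chi-square fluctuation of the noise energy is used there for
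the residual, and we use it too. Lower bounds for methods that make only
matrix-vector products are due to Nemirovsky \cite{Nem} and, with
randomization, to Chewi et al.\ \cite{Che} and Derezi\'nski, Epperly and
Meyer \cite{DEM}. We adapt the simulation argument of \cite{Che} to solves.
We know of no published lower bound for \eqref{loss} that covers solves with
adaptive shifts.

Section 2 treats the geometric scheme, and Section 3 a scheme with a variable
ratio. Section 4 contains the lower bounds and the proof of a) and b).
Throughout, $\dl$ is smaller than an absolute constant, $C$ denotes absolute
constants, and $X\preceq Y$ means $X\le L^CY$.

\section{Derivation of the geometric scheme}
A number is called \emph{dyadic} if it is an integer power of $2$. Fix a
dyadic $\kappa$ with $2\le\kappa\le1/\dl$, and put $H=\kappa^2$. All shifts
in this section and the next belong to the set $\Gamma$ of dyadic numbers in
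$[\dl^{11},2]$, which has $O(L)$ elements.

Let $s_k$ be the positive eigenvalues of $T$, repeated according to
multiplicity, and let $y_k$ be the coordinates of $y$ in the eigenbasis. Put
$\eta_k=y_k^2/\dl^2$, $\eta(I)=\sum_{s_k\in I}\eta_k$, and
\[
B(a)=\sum_k\frac{a^2\eta_k}{(s_k+a)^2},\qquad
V(a)=\sum_k\frac{s_k}{(s_k+a)^2},\qquad \mu=\frac{\err(A,y)^2}{\dl^2}.
\]
Then $\EE\|u_a-y\|^2=\dl^2(B(a)+V(a))$. The functions $B$ and $a^2V$ are
nondecreasing, and $V$ and $B/a^2$ are nonincreasing. Let $\underline a$ be
the largest dyadic number not exceeding $\dl^2$.

\begin{lem}\label{basic}
For every $a>0$,
\be\label{minBV}
\min(B(a),V(a))\le\mu,\qquad \eta((0,a])\le4B(a).
\ee
Moreover, $B(\dl^2)\le\mu$, and there is a dyadic $a_*\in[\underline a,1]$
with $B(a_*)+V(a_*)\le8\mu$.
\end{lem}
\begin{proof}
For each $a'$, either $B(a')\ge B(a)$ or $V(a')\ge V(a)$. This gives the
first inequality, and the second is immediate. Since $\eta_k\le\dl^{-2}$, the
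$k$-th term of $B(a)+V(a)$ is at least
\[
\min_t\Big((1-t)^2\eta_k+\frac{t^2}{s_k}\Big)=\frac{\eta_k}{1+s_k\eta_k}
\ge\frac{\dl^4\eta_k}{(s_k+\dl^2)^2}.
\]
Hence $B(\dl^2)\le\mu$. As $V$ is nonincreasing, $B+V\le2\mu$ at some point
of $[\dl^2,1]$. Rounding this point down to a dyadic number multiplies $B+V$
by at most $4$.
\end{proof}

Call $a$ \emph{good} if $B(a)+V(a)\preceq H\mu$. To find a good parameter we
measure the signal with the weights
\be\label{weights}
h(s)=\frac{s^{j+2}}{(s+\alpha)^2}\,\frac{\beta^2}{(s+\beta)^2}\,
\frac{\gamma^2}{(s+\gamma)^2}\quad(j=-1,0,1),\qquad
h_{\alpha,\beta}(s)=\frac{s}{(s+\alpha)^2}\,\frac{\beta^2}{(s+\beta)^2},
\ee
where $\alpha<\beta<\gamma$ lie in $\Gamma$. For any of these weights put
\[
S(h)=\sum_kh(s_k)s_k\eta_k,\qquad F(h)=\Big(\sum_kh(s_k)^2\Big)^{1/2}.
\]

\begin{lem}\label{est}
There are statistics $G(h)\ge0$ and $\tilde V(a)$, the latter nonincreasing
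in $a$, such that with probability at least $1-1/L$,
\begin{gather}
\max\big(V(a),\|T_a^{-1}A^*\xi\|^2\big)\le\tilde V(a)\preceq V(a),\label{P1}\\
G(h)\le2S(h),\qquad S(h)\preceq G(h)+F(h)\label{P2}
\end{gather}
for all $a\in\Gamma$ and all weights \eqref{weights}. If the singular values
are given, each statistic is computed with $O(1)$ products from the vectors
$u_a$ at the shifts that occur in it. Otherwise two more solves per shift
suffice.
\end{lem}
\begin{proof}
Let $z=f_\dl/\dl$. For the first weight in \eqref{weights},
\[
\langle h(Q)z,z\rangle=\langle T^{j+1}v,v\rangle,\qquad
v=\beta\gamma\,T_\alpha^{-1}T_\beta^{-1}T_\gamma^{-1}A^*z .
\]
By partial fractions, $v$ is a linear combination of
$u_\alpha,u_\beta,u_\gamma$. The second weight is treated in the same way.
Let $t=L^5$. If the singular values are given, put
\[
Z=\langle h(Q)z,z\rangle-\sum_kh(s_k),\qquad \tilde F=4t^2F(h),\qquad
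\tilde V=tV.
\]
Otherwise draw, once, independent $g,g'\sim N(0,I_m)$, and put
\[
Z=\langle h(Q)z,z\rangle-\langle h(Q)g,g\rangle,\quad
\tilde F=4t^4|\langle h(Q)g,g'\rangle|,\quad
\tilde V(a)=t^3\|T_a^{-1}A^*g\|^2.
\]
In both cases let $G=(Z-\tilde F)_+$.

For $\lambda_k\ge0$ with $\sum\lambda_k=1$, and $\tau>0$,
\[
\PP\Big(\sum\lambda_kg_k^2\le\tau\Big)
\le e^{1/2}\prod(1+\lambda_k/\tau)^{-1/2}\le\sqrt{e\tau}.
\]
Given $g$, the variable $\langle h(Q)g,g'\rangle$ is centered normal with
variance $\|h(Q)g\|^2$. These facts and Markov's inequality show that each of
the relations
\[
\|T_a^{-1}A^*\xi\|^2\le tV(a)\le\tilde V(a)\le t^4V(a),\qquad
4t^2F\le\tilde F\le4t^5F
\]
fails with probability at most $C/t$. Next, $\EE Z=S$ and
$\operatorname{Var}Z\le4FS+4F^2$, because $h(s_k)\le F$. So, except with
probability $t^{-2}$,
\[
|Z-S|\le2t\sqrt{FS+F^2}\le S/2+4t^2F .
\]
There are $O(L^3)$ such events. When none fails, $G\le3S/2$ and
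$S\le2G+4\tilde F$.
\end{proof}

In the rest of this section we assume \eqref{P1} and \eqref{P2}. These
relations hold for all shifts in $\Gamma$ at once, so the shifts may be
chosen adaptively.

We now describe where a signal can escape these measurements. Let $x$ be an
eigenvalue in a \emph{window} $[\alpha,\beta]$, and let $\bar s$ be the point
of the window nearest to $s$. For $j=-1,0,1$ put
\begin{gather*}
\phi_j(s)=(\bar s/x)^{2j}\min(s/\alpha,\,1,\,\beta/s)^2,\qquad
\Phi_j=\sum_k\phi_j(s_k),\\
v=\sum_k\min(x/s_k,\,Hs_k/x),\qquad \lambda=\beta/x,\qquad\rho=x/\alpha .
\end{gather*}
Termwise comparison gives, for the first weight in \eqref{weights},
\be\label{cmp}
F(h)^2\le x^{2j}\Phi_j,\qquad 1\le v\le4xV(x/\kappa).
\ee
We say that $x$ is \emph{hidden} in the window if $\Phi_j>2H^2v^2$ for all
three $j$.

\begin{lem}\label{hidden}
If $x$ is hidden, then
\be\label{hid}
\lambda>H^{2/3},\qquad\rho>H,\qquad\max(\lambda,\rho/H)>2H^2v .
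\ee
In particular, nothing is hidden in a window with $\beta/\alpha\le H^3$.
\end{lem}
\begin{proof}
The definition of $v$ gives, for every function $\phi\ge0$,
\be\label{sup}
\sum_k\phi(s_k)\le v\,\sup_{s>0}\phi(s)\max\Big(\frac sx,\frac x{Hs}\Big).
\ee
Outside the window $\phi_j$ decays quadratically, and the last factor grows
at most linearly. Inside, their product is a convex function of $\ln s$. So
the supremum is attained at $\alpha$ or $\beta$, and
\[
\Phi_1\le v\lambda^3,\qquad\Phi_{-1}\le v\max(\rho,\rho^3/H),\qquad
\Phi_0\le v\max(\lambda,\rho/H).
\]
Since $v\ge1$, this yields \eqref{hid}, and \eqref{hid} yields
$\lambda\rho>H^3$.
\end{proof}

A dyadic sequence $1=a_0>a_1>\dots>a_n$ is \emph{admissible} if
$a_n\le\dl^2<a_{n-1}$, $a_{i-1}/a_i\le H^4$ for all $i$, and
\be\label{adm}
\min_j\Phi_j\le32H^2v^2
\ee
for each window $[a_i,a_{i-1}]$ and each eigenvalue $x$ in it. By
Lemma~\ref{hidden}, the sequence
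\be\label{geo}
a_i=q^i,\qquad q=H^{-3}=\kappa^{-6},
\ee
stopped when it reaches $\dl^2$, is admissible for every matrix.

\subsection{Criterion for choosing the parameter}
Fix an admissible sequence and put $a_{-1}=2$. The $i$-th window is
\emph{active} if, for some $j\in\{-1,0,1\}$, the first weight in
\eqref{weights} with $(\alpha,\beta,\gamma)=(a_i,a_{i-1},a_{i-2})$ satisfies
\be\label{active}
G(h)>2\min(\alpha^j,\beta^j).
\ee
Let $b=a_i$ for the largest active $i$. If no window is active, let $b=1$.

\begin{lem}\label{scan}
One has $\eta((0,b])\preceq H\mu$. If $b<1$, then $B(b)\ge H^{-24}/b$.
\end{lem}
\begin{proof}
Split $(a_n,b]$ into $O(L)$ intervals $I=(t/2,t]$ with dyadic $t$. Suppose
that $I$ contains an eigenvalue $x$. The interval lies in an inactive window,
and there $h(s)\ge s^j/64$. Hence $G(h)\le2x^j\le128F(h)$ and
$x^{j+1}\eta(I)\le CS(h)$ for each $j$. By \eqref{P2}, \eqref{cmp} and
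\eqref{adm},
\[
\eta(I)\preceq x^{-1}\min_j\Phi_j^{1/2}\le CH\,V(x/\kappa).
\]
Also $\eta(I)\le9H\,B(x/\kappa)$, because $s\le2x$ on $I$. Thus
$\eta(I)\preceq H\mu$ by \eqref{minBV}. We sum over $I$ and add
$\eta((0,a_n])\le4B(\dl^2)\le4\mu$ to get the first claim.

In an active window $\beta\le H^4\alpha$ and $\gamma\le H^8\alpha$. Since
$s^{j+1}\gamma^2/(s+\gamma)^2\le\gamma^{j+1}$, we obtain
\[
\min(\alpha^j,\beta^j)<S(h)\le\gamma^{j+1}B(\beta)
\le H^{8j+16}\alpha^{j+1}B(\alpha).
\]
For each $j$ this gives $B(\alpha)\ge H^{-24}/\alpha$.
\end{proof}

The remaining work is done by bisections. Suppose that a number $G(a)$ is
attached to each dyadic $a\in[a_-,a_+]$, where the ends are dyadic. Accept
$a$ if $G(a)\le\tilde V(a)$, and reject it otherwise. A \emph{search} tests
$a_-$ and $a_+$. If $a_-$ is accepted and $a_+$ is rejected, it bisects the
range of exponents until it finds an accepted $a$ with $2a$ rejected. It
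tests $O(\ln L)$ points.

\begin{lem}\label{search}
Suppose that $a_-\le a_*\le a_+$ and that, for all dyadic $a\in[a_-,a_+]$,
\be\label{scond}
G(a)\le2B(a),\qquad B(a)\preceq G(a)+V(a)+H\mu .
\ee
Then one of the tested points is good.
\end{lem}
\begin{proof}
A rejected point has $V(a)\le2B(a)$, so $V(a)\le2\mu$ by \eqref{minBV}. An
accepted point has $B(a)\preceq V(a)+H\mu$. If $a_-$ is rejected, it is good,
since $B(a_-)\le B(a_*)$. If $a_+$ is accepted, it is good, since
$V(a_+)\le V(a_*)$. Otherwise the search finds an accepted $a$ with
$V(a)\le4V(2a)\le8\mu$.
\end{proof}

We make the following searches.
\begin{itemize}
\item[(S1)] If $b\ge\underline a$, search $[\underline a,b]$ with
$G(a)=G(h_{a/2,a})$.
\item[(S2)] Let $l$ run through $-24,-23,\dots,0,1$ and then through
$2,4,8,\dots$, up to the first power of $2$ that exceeds $2L$. Find by
bisection the least dyadic $c_l\in[b,1]$ with $\tilde V(c_l)\le H^l/b$. If it
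exists, search $[c_l,1]$ with $G(a)=G(h_{c_l/2,a})$.
\end{itemize}
They use $O(\ln^2L)$ shifts. Let $\mathcal C$ consist of these shifts and of
$a_{-1},\dots,a_n$.

\begin{lem}\label{good}
The set $\mathcal C$ contains a good point.
\end{lem}
\begin{proof}
For $c<a$, termwise comparison gives
\[
S(h_{c,a})\le B(a)\le4S(h_{c,a})+\eta((0,c]),\qquad
F(h_{c,a})^2\le\min\Big(V(c)^2,\frac{V(c)}{4c}\Big).
\]
By \eqref{P2}, the first condition in \eqref{scond} always holds for
$G(a)=G(h_{c,a})$. The second holds as soon as
\be\label{suff}
F(h_{c,a})+\eta((0,c])\preceq V(a)+H\mu .
\ee

Let $a_*\le b$. In (S1) we have $F(h_{a/2,a})\le4V(a)$, so \eqref{suff}
follows from Lemma~\ref{scan}, and Lemma~\ref{search} applies.

Let $a_*>b$. Then $b<1$, and $H^{-24}/b\le B(b)\le8\mu$. Take the least $l$
in (S2) with $\tilde V(a_*)\le H^l/b$. If there is none, then
$B(1)\le\dl^{-2}\le\tilde V(a_*)\preceq\mu$ and $V(1)\le V(a_*)$, so $a_0=1$
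is good. Otherwise $c_l\le a_*$, and hence $B(c_l)\le8\mu$. If $l\le1$, then
\[
V(c_l)\le H^l/b\le\max\big(8\mu,\,H\tilde V(a_*)\big),
\]
so $c_l$ is good. If $l\ge2$, then $\tilde V(a_*)>H^{l/2}/b$, and
\[
F(h_{c_l/2,a})^2\le2V(c_l)/c_l\le2H^l/b^2\le2\tilde V(a_*)^2\preceq\mu^2 .
\]
Also $\eta((0,c_l/2])\le4B(c_l)\le32\mu$. Thus \eqref{suff} holds, and
Lemma~\ref{search} applies on $[c_l,1]$.
\end{proof}

The final choice is Lepskii's rule in the form of Goldenshluger and Lepski
\cite{GL}. Put $\psi(a)=\dl\tilde V(a)^{1/2}$, and let $\hat a$ minimize over
$\mathcal C$ the function
\be\label{GLrule}
\Psi(a)=\max_{c\in\mathcal C,\ c\le a}\big(\|u_a-u_c\|-2\psi(c)\big)_++2\psi(a).
\ee

\begin{thm}\label{up1}
Let $\kappa$ be dyadic, $2\le\kappa\le1/\dl$. For every admissible sequence,
\[
\PP\big(\|u_{\hat a}-y\|>L^C\kappa\,\err(A,y)\big)\le1/L .
\]
For the geometric sequence \eqref{geo}, the method uses at most
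$L/(3\ln\kappa)+3$ shifts fixed in advance, at most $C\ln^2L$ other shifts,
and $O(L)$ operations. It makes one solve per shift if the singular values
are given, and three otherwise.
\end{thm}
\begin{proof}
Put $e(a)=\dl B(a)^{1/2}+\psi(a)$. By \eqref{P1}, $\|u_a-y\|\le e(a)$. The
monotonicity of $B$ and $\psi$ gives $\Psi(a)\le2e(a)$. By \eqref{GLrule},
$\|u_a-u_c\|\le\Psi(a)+\Psi(c)$ for all $a,c\in\mathcal C$. Therefore, for
every $a\in\mathcal C$,
\[
\|u_{\hat a}-y\|\le2\Psi(a)+e(a)\le5e(a).
\]
At the good point of Lemma~\ref{good},
$e(a)\preceq\dl\sqrt{H\mu}=\kappa\,\err(A,y)$. For \eqref{geo} we have
$n=\lceil L/(3\ln\kappa)\rceil$, and the counts follow from Lemma~\ref{est}.
\end{proof}

In summary, the computation has four steps.
\begin{itemize}
\item[Step 1.] Compute $u_a$ for $a=2$ and for $a=1,q,\dots,q^n$, where
$q=\kappa^{-6}$.
\item[Step 2.] Find $b$ by the test \eqref{active}.
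\item[Step 3.] Make the searches (S1) and (S2).
\item[Step 4.] Return $u_{\hat a}$, where $\hat a$ minimizes \eqref{GLrule}.
\end{itemize}

\section{Scheme 2: a variable ratio}
In this section the singular values are given. We replace \eqref{geo} by a
shorter admissible sequence. This is possible because two adjacent windows
with hidden eigenvalues cannot both have length close to $H^3$.

\begin{lem}\label{pair}
Let $x$ be hidden in $[\alpha,\beta]$, and let $x'$ be hidden in
$[\alpha',\alpha]$. If $\beta/\alpha<H^{7/2}$, then $\beta/\alpha'>H^7$.
\end{lem}
\begin{proof}
Primes mark the quantities that belong to $x'$ and the second window. If
$\rho>H^3$, then \eqref{hid} gives $\beta/\alpha>H^{11/3}$, which is
excluded. So \eqref{hid} gives $\lambda>H^2v$, $\rho>H$ and $\rho'>H$.

We apply \eqref{sup}, with the \emph{first} eigenvalue $x$, to the functions
$\phi_j'$. On the second window $s<x/H$, so the last factor in \eqref{sup}
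equals $x/(Hs)$ there. For $j=1$ the supremum is attained at $\alpha$, and
\[
2H^2<\Phi_1'\le v\lambda'^2\rho/H .
\]
Hence $(v\rho\lambda')^2=(v\rho)(v\rho\lambda'^2)>H^4$. If $\rho'>H^3$, then
\[
\beta/\alpha'=\lambda\rho\lambda'\rho'>H^5\,v\rho\lambda'>H^7 .
\]

Let $\rho'\le H^3$. Then $\lambda'>H^2v'$ by \eqref{hid}, so the point
$s_0=H^2v'x'$ lies in the second window. Split the sum $\Phi_0'$ at $s_0$.
Use \eqref{sup} with $x$ for $s\ge s_0$, and with $x'$ for $s<s_0$. This
gives
\[
2H^2v'^2<\Phi_0'\le\frac{vx}{Hs_0}+v'\max\Big(\frac{s_0}{x'},\frac{\rho'}H\Big)
=\frac{vx}{Hs_0}+H^2v'^2 .
\]
Therefore $vx/x'>H^5$, and $\beta/\alpha'=\lambda\,(x/x')\,\rho'>H^8$.
\end{proof}

Put $a_0=1$. Let $a_i$ be the largest dyadic
$\alpha\in[H^{-4}a_{i-1},a_{i-1})$ such that some eigenvalue is hidden in
$[\alpha,a_{i-1}]$. If there is no such $\alpha$, let $a_i=H^{-4}a_{i-1}$.
Stop at the first $n$ with $a_n\le\dl^2$. This sequence depends only on
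$\dl$, $\kappa$ and the singular values.

\begin{thm}\label{up2}
Let $\kappa$ be dyadic, $2\le\kappa\le1/\dl$, and let the singular values be
given. With the sequence just defined, the method of Section 2 has loss
$L^C\kappa$ with failure probability $1/L$. It makes $O(L)$ operations, of
which at most
\[
\frac{2L}{7\ln\kappa}+C\ln^2L
\]
are solves.
\end{thm}
\begin{proof}
By Lemma~\ref{hidden}, $H^3<a_{i-1}/a_i\le H^4$. By construction nothing is
hidden in $[2a_i,a_{i-1}]$. Moving the lower end from $2a_i$ to $a_i$
multiplies each $\phi_j$ by at most $16$. This proves \eqref{adm} for
$x\ge2a_i$. An eigenvalue $x\in[a_i,2a_i)$ has $\rho<H$, so it is not hidden.
Thus the sequence is admissible, and Theorem~\ref{up1} gives the loss.

Suppose that $i<n$ and $a_{i-1}/a_i<H^{7/2}$. Then the $i$-th window contains
a hidden eigenvalue. The next window either has ratio $H^4$ or also contains
a hidden eigenvalue. In both cases $a_{i-1}/a_{i+1}>H^7$, in the second case
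by Lemma~\ref{pair}. So the first $n-1$ windows, except possibly one, split
into single windows of ratio at least $H^{7/2}$ and pairs of ratio at least
$H^7$. Hence $\kappa^{7(n-2)}\le1/a_{n-1}<\dl^{-2}$, that is,
$n\le2+2L/(7\ln\kappa)$.
\end{proof}

\section{Lower bounds}
Fix a method that has loss $K$ with failure probability $\ve\le1/4$ and makes
at most $M\ge1$ operations. It may be given the singular values. Put
\be\label{par}
R=\lceil ML\rceil,\qquad d=8M+2\le R,\qquad D=R^{12},\qquad
E=\lceil K\rceil^2R^{20}.
\ee
We first show that, for random singular vectors, the method sees little more
than rational moments of the data. If no shift falls in a window, a signal
inside it changes these moments in the same way as a small change of the
noise near its ends. So the method must put a shift in most windows.
Distances between probability laws are total variation distances.

\subsection{What a method can observe}
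Let $\Sigma$ be a diagonal matrix with $J$ blocks $\sqrt{s_i}\,I_{D_i}$, where
$s_i>0$ and $D_i\ge D$. In this section $i$ numbers the blocks. Let $U,W$ be
independent uniformly distributed orthogonal matrices. For a fixed vector $z$
with blocks $z_i$, run the method on
\be\label{inst}
A=U\Sigma W^*,\qquad f_\dl=\dl Uz,
\ee
and put $w_i=\|z_i\|^2$. A \emph{run} is the list of the data, the
operations, their results and the output.

\begin{lem}\label{sim}
There is a randomized procedure that generates a run whose law is within
$CJM/\sqrt D$ of the true law, and that learns about $z$ only by asking for
moments $\sum_iw_ir(s_i)$. At any time, all functions $r$ used so far can be
written as
\be\label{rat}
r=p/\Omega,\qquad\deg p\le8M,\qquad
\Omega(s)=\prod\big((s+a)(s+\overline a)\big)^4,
\ee
where $p$ is a real polynomial and the product is over the solves requested
so far.
\end{lem}
\begin{proof}
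The law of $(U,W)$ is invariant under right multiplication by a
block-diagonal orthogonal matrix. So we may take $z_i=\sqrt{w_i}\,\omega_i$,
with independent $\omega_i$ uniform on the unit spheres. Let $g_1,\dots,g_M$
be independent standard Gaussian vectors in $\R^m$.

As in \cite{Che}, we generate $U$ and $W$ gradually. At each time each of
them is known on a subspace. Given everything generated so far, they are
independent and uniform among the orthogonal extensions. This property is
preserved by the following two moves, which we state for $W$.
\begin{itemize}
\item[(i)] To find $W^*v$ in the $t$-th operation, take the component of $v$
orthogonal to the known image. Send it to the vector of the same length
directed along the projection of $g_t$ onto the orthogonal complement of the
known subspace.
\item[(ii)] To find $Wh$, take the component of $h$ orthogonal to the known
subspace. Send it to a uniformly distributed vector of the same length
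orthogonal to the known image.
\end{itemize}
The data are generated by move (ii) for $U$. An operation consists of one
move (i), a multiplication by $\Sigma$ or by the real and imaginary parts of
$(\Sigma^2+aI)^{-1}$, and at most two moves (ii).

The vectors in the known subspaces can be stored as formal sums
$\varphi_0(\Sigma)z+\sum_j\varphi_j(\Sigma)g_j$. After $t$ operations each
$\varphi_j(\sigma)$ is a real polynomial of degree at most $4t$ divided by
$\prod(\sigma^2+a)(\sigma^2+\overline a)$. It is even on the side, $U$ or
$W$, where its generator was introduced, and odd on the other side. The moves
require only inner products of vectors on the same side. These are sums of
terms
\be\label{three}
\langle z,\varphi(\Sigma)z\rangle,\qquad
\langle g_j,\varphi(\Sigma)g_k\rangle,\qquad
\langle g_j,\varphi(\Sigma)z\rangle,
\ee
where $\varphi$ is a product of two coefficients. In the first term $\varphi$
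is even, so this term is a moment. In the third term the parity of $\varphi$
is determined by the side on which $g_j$ was introduced.

Let $\mathbf G_i$ be the Gram matrix of the $i$-th blocks of $g_1,\dots,g_M$.
Let $\zeta_i\in\R^M$ consist of the inner products of these blocks with
$\omega_i$. The second term in \eqref{three} is determined by the matrices
$\mathbf G_i$. The third equals
$\sum_i\varphi(\sqrt{s_i})\sqrt{w_i}\,\zeta_{ij}$. Given the $g_j$, the vector
$\zeta_i$ has the law of $\mathbf G_i^{1/2}\omega'$, where $\omega'$ consists
of the first $M$ coordinates of $\omega_i$. By the theorem of Diaconis and
Freedman \cite{DF}, the law of $\sqrt{D_i}\,\omega'$ is within
$2(M+3)/(D_i-M-3)$ of $N(0,I_M)$ when $M\le D_i-4$. By Pinsker's inequality,
$N(0,\mathbf G_i/D_i)$ is within $C\|\mathbf G_i/D_i-I_M\|_F$ of $N(0,I_M)$.
The mean of this Frobenius norm is at most $\sqrt{M(M+1)/D_i}$. So, at a
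total cost of $CJM/\sqrt D$, we may replace the $\zeta_i$ by standard
Gaussian vectors independent of each other and of all $\mathbf G_i$.

The procedure draws the $\mathbf G_i$ itself. The third terms in
\eqref{three} are now adaptively chosen linear functionals of a standard
Gaussian vector. The conditional law of each is normal, and is determined by
the earlier values and by the covariances. A covariance is zero for different
$j$, and is $\sum_iw_i(\varphi\tilde\varphi)(\sqrt{s_i})$ for equal $j$.
Since $\varphi\tilde\varphi$ is even, this is a moment. So the procedure can
sample these terms one at a time. Each function it uses is even and is a
product of at most four coefficients, which gives \eqref{rat}.
\end{proof}

The next lemma replaces an evaluation inside a window by evaluations near its
ends. For a window with ends $\alpha,\beta$ define the \emph{nodes}
\be\label{nodes}
t_i=\beta R^{-4}i^2,\qquad t_{-i}=\alpha R^4i^{-2},\qquad1\le i\le d .
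\ee

\begin{lem}\label{interp}
Let $E\alpha\le x\le\beta/E$. Let $\Omega$ be a real polynomial of degree at
most $8M$ with no zeros in the annulus $\alpha<|s|<\beta$. Then there are
real numbers $\ell_i$ such that
\be\label{quad}
r(x)=\sum_{1\le|i|\le d}\ell_i\,r(t_i)
\quad\text{for all } r=p/\Omega,\ \deg p\le8M,
\ee
and $|\ell_i|\le4\min(1,x/t_i)$. There is also a choice with
$|\ell_i|\le4\min(1,t_i/x)$.
\end{lem}
\begin{proof}
The nodes lie in $[\alpha R^2,\beta R^{-2}]$, and $t_{-i}<x<t_i$. Let $P$ be
a linear combination of $s^{1-d},\dots,s^d$. Lagrange interpolation of
$s^{d-1}P(s)$ gives $P(x)=\sum c_iP(t_i)$, where
\[
c_i=\Big(\frac{t_i}x\Big)^{d-1}\prod_{j\ne i}\frac{x-t_j}{t_i-t_j}.
\]
By Euler's product for the sine, $\prod_{j\ge1,\,j\ne|i|}|1-i^2/j^2|=1/2$.
The factors with $j>d$ are less than $1$, so the product over $j\le d$ is at
least $1/2$.

Let $i>0$. The $d$ factors of $c_i$ with $j<0$ lie in $(0,x/t_i]$. A factor
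with $j>0$ has modulus at most $|1-i^2/j^2|^{-1}$. Thus $|c_i|\le2x/t_i$. Let
$i<0$. The factors with $j>0$ lie in $(0,1]$. Each of the other $d-1$
factors, multiplied by $t_i/x$, has modulus at most $|1-i^2/j^2|^{-1}$. Thus
$|c_i|\le2$.

With $\tau$ running over the zeros of $\Omega$, put
\[
\Omega_0(s)=\prod_{|\tau|\le\alpha}(1-\tau/s)\prod_{|\tau|\ge\beta}(1-s/\tau).
\]
This function is real for real $s$. At $x$ and at the nodes, each of its at
most $R$ factors is within $R^{-2}$ of $1$. So
$|\Omega_0(t_i)/\Omega_0(x)|\le2$. If $\deg p\le8M+1$, then $P=r\Omega_0$ has
the form considered above. Hence $\ell_i=c_i\Omega_0(t_i)/\Omega_0(x)$ is the
first choice. Applying it to $sr(s)$ shows that $\ell_it_i/x$ is the second.
\end{proof}

The numbers $\ell_i$ depend on the shifts, and so on the noise. The following
lemma allows for this dependence.

\begin{lem}\label{shear}
Let $w\in\R^k$ have independent coordinates with unimodal densities $\pi_i$.
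A deterministic procedure asks a bounded number of questions
$(e,b)\in\R^k\times\R$, each chosen from the earlier answers. The answer is
$\langle e,w\rangle$ in one experiment and $\langle e,w\rangle+b$ in another.
Suppose that for each sequence of questions it can ask there is $h\in\R^k$,
with $|h_i|\le\lambda_i$, such that $b=\langle e,h\rangle$ for all questions
in the sequence. Then the laws of the answers in the two experiments are
within $2\sum_i\lambda_i\max\pi_i$ of each other.
\end{lem}
\begin{proof}
If $e$ is a linear combination of earlier vectors $e$, then in both
experiments its answer is the same combination of earlier answers. So by
orthogonalization we may assume that the vectors $e_1,e_2,\dots$ are
orthonormal. After the last question, take the permitted $h$ of least norm,
and append questions $(e,\langle e,h\rangle)$ until the $e_j$ form an
orthonormal basis. This cannot decrease the distance.

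Let $\tau\in\R^k$ be the vector of answers, and put $Y(\tau)=\sum\tau_je_j$.
Here $e_j$ depends only on $\tau_1,\dots,\tau_{j-1}$. In the first experiment
$w=Y(\tau)$, and in the second $w=Y(\tau)-h(\tau)$. Both maps are bijections
of $\R^k$ that preserve Lebesgue measure. Indeed, the first answer is a fixed
orthogonal coordinate of $w$ plus a constant. On each of its level
hyperplanes the same situation recurs in dimension $k-1$, and Fubini's
theorem applies.

Put $\pi=\prod\pi_i$ and $\underline\pi=\prod\underline\pi_i$, where
$\underline\pi_i(t)=\inf_{|u|\le\lambda_i}\pi_i(t+u)$. The two densities of
$\tau$ are $\pi(Y(\tau))$ and $\pi(Y(\tau)-h(\tau))$. Both are at least
$\underline\pi(Y(\tau))$, so the distance is at most $1-\int\underline\pi$.
The superlevel sets of $\pi_i$ are intervals, and those of $\underline\pi_i$
are shorter by at most $2\lambda_i$. Thus
$\int\underline\pi_i\ge1-2\lambda_i\max\pi_i$, and the bound follows.
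\end{proof}

\subsection{Ill-conditioned systems that require many shifts}
A \emph{configuration} is a family of $\Theta$ disjoint open windows
$(\alpha_\theta,\beta_\theta)\subset(\dl^2,1)$. Each window has a point
$x_\theta\in[E\alpha_\theta,\beta_\theta/E]$. One of its ends is called
\emph{heavy} and the other \emph{light}. We require that every heavy end $t$,
of any window, and every point $x_\theta$ satisfy
\be\label{sep}
t\ge E^2x_\theta\quad\text{or}\quad t\le E^{-3}x_\theta .
\ee

\begin{lem}\label{conf}
For every configuration there is a matrix $A$, $\|A\|\le1$, such that for
$y=0$ the expected number of shifts whose moduli lie in the windows is at
least $(1-2\ve)\Theta-C$.
\end{lem}
\begin{proof}
For each window give $\Sigma^2$ the following blocks: the eigenvalue
$x_\theta$ with multiplicity $D$, each of the $d$ nodes at the light end with
multiplicity $D$, and each of the $d$ nodes at the heavy end with
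multiplicity $E^2D$. Since $\Theta\le L$, the number of blocks is
$J=(2d+1)\Theta\le R^2$. Let $A$ be as in \eqref{inst}. Fix a vector
$b_\theta$ in the block of $x_\theta$ with $\|b_\theta\|^2=E$, and put
$y_\theta=\dl W\Sigma^{-1}b_\theta$. Then
$\|y_\theta\|^2=\dl^2E/x_\theta\le1$.

Let $\PP_0$ and $\PP_\theta$ refer to $y=0$ and $y=y_\theta$. The data have
the form \eqref{inst} with $z=\xi'$ and $z=\xi'+b_\theta$, respectively,
where $\xi'=U^*\xi$ is standard Gaussian and independent of $U,W$.

\emph{The method must detect $y_\theta$.} Write $x=x_\theta$, and take
$a=x/(4K)$. An eigenvalue $s$ contributes at most $\min(x/s,16K^2s/x)$ to
$xV(a)$. Each node is within a factor $R^4$ of its end. By \eqref{sep} and
$K^2\le E$, a heavy block contributes at most $16DR^4$. The same holds for
the other blocks, since every light end and every point $x_{\theta'}$ below
$x$ is at most $x/E$. Thus
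\[
xV(a)\le16JDR^4\le16R^{18}\le E/(16K^2).
\]
So the variance of $u_a$ is at most $\|y_\theta\|^2/(16K^2)$. Its squared
bias obeys the same bound, both for $y=0$ and for $y=y_\theta$. Hence
$K\err(A,y)<\|y_\theta\|/2$ in both cases. Let $\mathcal N$ be the event that
no shift has modulus in $(\alpha_\theta,\beta_\theta)$, and let
$\mathcal A=\mathcal N\cap\{\|u\|<\|y_\theta\|/2\}$. By \eqref{loss},
\be\label{test}
\PP_0(\mathcal A)\ge\PP_0(\mathcal N)-\ve,\qquad\PP_\theta(\mathcal A)\le\ve .
\ee

\emph{It cannot do so on $\mathcal N$.} We claim that
\be\label{close}
|\PP_0(\mathcal A)-\PP_\theta(\mathcal A)|\le C/R .
\ee
By Lemma~\ref{sim}, applied conditionally on $z$, we may replace the method
by the moment procedure at a cost of $C/R^3$. Stop the procedure as soon as
it requests a shift with modulus in $(\alpha_\theta,\beta_\theta)$, or
receives answers that no vector $z$ could produce. This does not affect
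$\mathcal A$. Condition on its random numbers and on all blocks of $\xi'$
except the $2d$ node blocks of this window. The remaining energies $w_i$ are
independent chi-square variables. Their densities are unimodal and bounded by
$D_i^{-1/2}$.

After a known constant is subtracted, the answer to a question $r$ is
$\sum w_ir(t_i)$ under $\PP_0$. Under $\PP_\theta$ it is
\[
\sum w_ir(t_i)+\Delta\,r(x),\qquad\Delta=E+2\langle b_\theta,\xi'\rangle .
\]
The conditioning fixes $\Delta$, and $|\Delta|\le2E$ except with probability
$4/E$. By \eqref{rat} and Lemma~\ref{interp}, the hypothesis of
Lemma~\ref{shear} holds with $h_i=\Delta\ell_i$. We use the first choice of
$\ell_i$ if the upper end is light, and the second if the lower end is light.
Then $|\ell_i|\le4R^4/E$ at the light nodes and $|\ell_i|\le4$ at the heavy
nodes. Lemma~\ref{shear} bounds the distance by
\[
2d\,\frac{8R^4}{\sqrt D}+2d\,\frac{8E}{E\sqrt D}\le\frac{32}R .
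\]
This proves \eqref{close}.

By \eqref{test} and \eqref{close}, $\PP_0(\mathcal N)\le2\ve+C/R$. The windows
are disjoint and $\Theta\le R$. Summing over $\theta$ gives the claim on
average over $U,W$, and hence for some $A$.
\end{proof}

\begin{thm}\label{low}
Suppose that a method, which may be given the singular values, has loss $K$
with failure probability $\ve\le1/4$ and makes at most $M\ge1$ operations.
Put
\[
\Lambda=\frac{L}{\ln K+11\ln(ML)} .
\]
\begin{itemize}
\item[(i)] If it always uses at most $n$ shifts, then
$n\ge\frac27(1-2\ve)\Lambda-C$.
\item[(ii)] Let $\mathcal S$ be a set of $n_0$ complex numbers that does not
depend on $m$, $A$ or the data. If the method always uses at most $n_1$
shifts outside $\mathcal S$, then $n_0+4n_1\ge\frac13\Lambda-C$.
\end{itemize}
\end{thm}
\begin{proof}
Write the points of $[\dl^2,1]$ as $E^{-e}$, where $0\le e\le X=2L/\ln E$. By
\eqref{par}, $X\ge\Lambda$.

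(i) For each integer $0\le k<\lfloor X/7\rfloor$ take two windows. In terms
of $e-7k$, the first is $(0,3)$, with its point at $2$ and its heavy end at
$0$. The second is $(3,7)$, with its point at $4$ and its heavy end at $7$.
Condition \eqref{sep} holds, and $\Theta=2\lfloor X/7\rfloor$. Apply
Lemma~\ref{conf}.

(ii) The moduli of the elements of $\mathcal S$ cut $(0,X)$ into at most
$n_0+1$ intervals. These contain at least $X/3-n_0-1$ disjoint open intervals
$(e,e+3)$. Keep every second one, starting with the first. Put its point at
$e+2$ and its heavy end at $e$. The intervals kept are at distance at least
$3$ from each other, so \eqref{sep} holds. No element of $\mathcal S$ has its
modulus in them. Lemma~\ref{conf} gives
$n_1\ge\frac14(X/3-n_0-1)-C$.
\end{proof}

We can now prove a) and b). Under \eqref{regime}, with $M=K^{o(1)}$, we have
$\Lambda=(1+o(1))L/\ln K$. So Theorem~\ref{low} gives the lower bounds in
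\eqref{27} and \eqref{13}. For the upper bounds let $\kappa$ be the largest
dyadic number with $L^C\kappa\le K$, where $C$ is the constant in
Theorems~\ref{up1} and \ref{up2}. Then $\ln\kappa=(1+o(1))\ln K$. The
$C\ln^2L$ additional shifts are $o(L/\ln K)$, and the $O(L)$ operations are
$K^{o(1)}$. Finally, if $K$ and $M$ are bounded by powers of $L$, then
$\Lambda\ge cL/\ln L$, which gives the remaining lower bound stated in the
Introduction.

\section{Conclusion}
For white noise and arbitrary matrices, a scan through the scales of the
spectrum cannot be avoided unless one pays with a large loss or with many
operations. In the range \eqref{regime}, with $K^{o(1)}$ operations, the best
ratio for a geometric scan followed by a short search is $q=K^{-6+o(1)}$, and
no other preassigned set of shifts is asymptotically smaller. Adapting the
shifts to given singular values lowers the constant from $1/3$ to $2/7$.
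Complex shifts, random right-hand sides and adaptation to the data lower it
no further.

The bounds are worst-case statements. The matrices of Section 4 have
clustered singular values, and a particular matrix, such as a Hilbert matrix,
may need fewer shifts. We have not optimized the power of $L$ in the loss,
and we report no numerical experiments. If the singular values are unknown
and the shifts are free, we have shown only that the constant for the number
of shifts lies between $2/7$ and $1/3$.

\begin{thebibliography}{99}
\bibitem{Bau} F. Bauer, Parameter choice by fast balancing, arXiv:1008.0620.
\bibitem{BHR} G. Blanchard, M. Hoffmann and M. Rei{\ss}, Early stopping for
statistical inverse problems via truncated SVD estimation, Electron. J.
Stat., 12 (2018), 3204--3231.
\bibitem{BLS} R. Boiger, A. Leit\~ao and B. F. Svaiter, Range-relaxed criteria
for choosing the Lagrange multipliers in nonstationary iterated Tikhonov
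method, IMA J. Numer. Anal., 40 (2020); arXiv:2011.05372.
\bibitem{Che} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query
lower bounds for log-concave sampling, J. ACM, 71 (2024), Article 29.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The
matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{DF} P. Diaconis and D. Freedman, A dozen de Finetti-style results in
search of a theory, Ann. Inst. H. Poincar\'e Probab. Statist., 23 (1987),
397--423.
\bibitem{GL} A. Goldenshluger and O. Lepski, Bandwidth selection in kernel
density estimation: oracle inequalities and adaptive minimax optimality, Ann.
Statist., 39 (2011), 1608--1632.
\bibitem{HG} M. Hanke and C. W. Groetsch, Nonstationary iterated Tikhonov
regularization, J. Optim. Theory Appl., 98 (1998), 37--53.
\bibitem{IR} S. W. Indratno and A. G. Ramm, Dynamical Systems Method for
solving ill-conditioned linear algebraic systems, arXiv preprint, November
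2009.
\bibitem{Kin} S. Kindermann, Regularization of linear inverse problems by
rational Krylov methods, arXiv:2601.10389.
\bibitem{Lep} O. V. Lepskii, On a problem of adaptive estimation in Gaussian
white noise, Theory Probab. Appl., 35 (1990), 454--466.
\bibitem{MP} P. Math\'e and S. V. Pereverzev, Regularization of some linear
ill-posed problems with discretized random noisy data, Math. Comp., 75
(2006), 1913--1929.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear
operator equations, J. Complexity, 8 (1992), 153--175.
\bibitem{RDR} D. Richards, E. Dobriban and P. Rebeschini, Comparing classes of
estimators: when does gradient descent beat ridge regression in linear
models?, arXiv:2108.11872.
\end{thebibliography}
\end{document}
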